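\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sm}{\underline{\sigma}}
\newcommand{\tb}{\bar{\theta}}
\allowdisplaybreaks

\begin{document}

\title{Crowds in the White Space: A Degree-Free Convergence Condition for Social Recommendation Aided Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social recommendation aided distributed spectrum access (DSA), secondary users report channel states to their friends and learn to select channels by a Boltzmann rule with parameter $\beta$. The convergence condition of Chen, Gong, Yang, and Zhang is $\beta B_{\max}\Delta<1/2$, where $B_{\max}$ is the largest mean rate and $\Delta$ is the maximum interference degree. We remove the dependence on the degree. Let $\theta$ be the largest product of a user's Boltzmann parameter, contention probability, and mean rate. For independent two-state Markov channels with positive transition probabilities, rates of finite variance, and the usual step sizes, we prove that the unchanged algorithm converges almost surely to a unique equilibrium on all interference and social graphs if $\theta\le1/8$. This contains the earlier range whenever $\Delta\ge4$. It is optimal up to an absolute constant, since for every $\theta>2$ two users can have multiple equilibria and no deterministic limit. The analysis includes the feedback from channel selections to recommendations, which can destroy maximum-norm contraction at any $\beta>0$. When the law of the recommendations is held fixed, we determine the exact worst-case contraction factor, which is below one for $\theta\le e/2$. Finally, if the bound $1/8$ also covers the scaled peak rates and initial perceptions, then step sizes $t^{-2/3}$ give a time-averaged per-user error of order $T^{-1/3}\sqrt{\ln T}$, uniformly in the network size.
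\end{abstract}

\section{Introduction}

Distributed spectrum access (DSA) lets secondary users transmit on licensed channels while the primary users are silent. A secondary user can sense only a small part of the spectrum at a time. Chen, Gong, Yang, and Zhang \cite{CGYZ} therefore proposed that friends share their sensing results as channel recommendations. For users without statistical information, they designed a reinforcement learning algorithm. Each user estimates its throughput for every channel and recommendation state, and samples channels from a Boltzmann distribution with parameter $\beta$.

Their convergence theorem \cite[Theorem 2]{CGYZ} requires
\begin{equation}\label{eq:old}
\beta<\frac{1}{2B_{\max}\Delta},
\end{equation}
where $B_{\max}$ is the largest mean rate and $\Delta$ is the maximum degree of the interference graph. As the network becomes dense, \eqref{eq:old} drives every strategy toward uniform random selection. It also asks each user to know a global property of the network.

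In this paper we show that the degree is not needed. The reason is that both a collision and a recommendation are triggered by \emph{at least one} neighbor. A neighbor changes the outcome only when all the others are absent, so the total influence of a neighborhood stays bounded as it grows.

Three difficulties arise in turning this observation into a theorem: (1) \emph{feedback}: recommendations are produced by the learners themselves, so their law depends on the estimates; (2) \emph{rare states}: a user with many friends almost never finds a channel unrecommended, and its conditional throughput in that state can be arbitrarily sensitive to the estimates of others; (3) \emph{unequal speeds}: estimates are updated at frequencies that can differ exponentially in the social degree. We handle them by coupling two copies of the network and weighting each error by how often it is encountered.

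\subsection{Summary of Main Contributions}

Let user $n$ have Boltzmann parameter $\beta_n$, contention probability $p_n$, and mean rate $B^n_m$ on channel $m$. Define
\begin{equation}\label{eq:theta}
\theta\triangleq\max_{n,m}\ \beta_np_nB^n_m .
\end{equation}
All results use the model of Section \ref{sec:model}. In particular, channel transition probabilities are positive and rates have finite variance.
\begin{itemize}
\item \emph{Degree-Free Convergence}: Our main result, Theorem \ref{thm:main}, gives a unique equilibrium and almost sure convergence for $\theta\le1/8$, on all interference and social graphs. Each user can meet this condition from an upper bound on its own mean rates. The bound on a common $\beta$ is at least $\Delta/(4\max_np_n)$ times that in \eqref{eq:old}, so it covers \eqref{eq:old} whenever $\Delta\ge4\max_np_n$.

\item \emph{Exact Contraction Factor without Feedback}: If the law of the recommendations is held fixed, the worst-case maximum-norm Lipschitz constant of the throughput map is exactly $2\theta(\Delta/(\Delta+1))^{\Delta+1}<2\theta/e$ (Theorem \ref{thm:open}). With feedback, no bound in terms of $\theta$ and $\Delta$ exists (Lemma \ref{lem:fail}).

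\item \emph{Learning Time Independent of Network Size}: Suppose that the rates and initial estimates of each user $n$ lie in $[0,1/(8\beta_n)]$ and the step sizes are $t^{-2/3}$. We bound each user's time-averaged strategy and throughput errors by a quantity that involves neither the number of users nor the two graphs (Theorem \ref{thm:rate}).

\item \emph{Optimality up to a Constant}: The constant $1/8$ cannot be replaced by any number above $2$ (Theorem \ref{thm:conv}).
\end{itemize}

\subsection{Related Work}

The model and the algorithm are those of \cite{CGYZ}, which is the closest earlier work. The algorithm extends the payoff-based procedure of Cominetti \emph{et al.} \cite{CMS}. Their general contraction condition adds up worst-case influences over the opponents, as does the condition of Bravo \cite{Bravo} for an adjusted procedure. Hussain \emph{et al.} in \cite{Hussain} gave exploration thresholds for Q-learning dynamics in network games that depend on neighborhood sizes or norms of the adjacency matrix. Chen and Huang \cite{CH} and Cohen \emph{et al.} \cite{CNS} developed other learning algorithms on interference graphs. None of \cite{CMS,Bravo,Hussain,CH,CNS} involves recommendation states.

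Learning with a policy-dependent sampling law has been studied for SARSA, which converges when the policy has a sufficiently small Lipschitz constant \cite{MMR,Zou}. Hamed \emph{et al.} in \cite{HMS} recently proved contraction of multi-agent softmax Q-value iteration under weak coupling to the environment. Their estimate grows with the joint state space and with the reciprocal of the smallest local stationary probability. Both can be exponentially large in our setting. Networked actor-critic analyses such as \cite{ZMSW} assume that the sum of the worst-case neighbor influences is below one. Here a bound on the total influence is derived from the protocol.

We use several established tools. Comparing interacting chains through a coupling and an influence matrix goes back to Vasershtein \cite{Vas} and Dobrushin \cite{Dob}. Inequality \eqref{eq:aloha} is a form of the slotted Aloha throughput bound \cite{Roberts}. The treatment of Markov noise follows the Poisson equation and perturbation methods of \cite{BMP,KY}, the maximum-norm convergence argument follows \cite{Tsi}, and the delayed conditioning in Theorem \ref{thm:rate} is as in \cite{BRS}. Multiple logit equilibria in two-action games are also familiar \cite{KG}, and Theorem \ref{thm:conv} adapts this phenomenon to the present algorithm.

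\section{System Model}\label{sec:model}

We recall the model of \cite{CGYZ} and state our probabilistic assumptions. There are $N$ secondary users and $M\ge2$ channels.

\subsection{Physical Graph Model}

User $n$ has a set $\mathcal N^p_n\not\ni n$ of interfering users, and $\Delta=\max_n|\mathcal N^p_n|$.

(1) \emph{Channel state}: In slot $t$, channel $m$ is idle if $S_m(t)=1$ and busy if $S_m(t)=-1$. The channels are independent Markov chains with busy-to-idle probability $\lambda_m\in(0,1)$ and idle-to-busy probability $\mu_m\in(0,1)$. We write $\gamma_m=\lambda_m/(\lambda_m+\mu_m)$ and $\rho=\max_m|1-\lambda_m-\mu_m|$.

(2) \emph{Channel rate}: The rates $b^n_m(t)\ge0$ are i.i.d. in time, with mean $B^n_m$ and finite variance.

(3) \emph{Channel contention}: User $n$ selects a channel $a_n(t)$. If the channel is idle, the user transmits when $\xi_n(t)=1$, where the $\xi_n(t)$ are independent Bernoulli variables with means $p_n\in(0,1]$. The channel states, the rates, the contention variables, and the users' private randomizations are mutually independent.

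Let $G^n_m(t)$ be the indicator that some $k\in\mathcal N^p_n$ has $a_k(t)=m$ and $\xi_k(t)=1$. With $m=a_n(t)$, the throughput of user $n$ is
\begin{equation}\label{eq:U}
U_n(t)=\xi_n(t)\,b^n_m(t)\,\one\{S_m(t)=1\}\,\bigl(1-G^n_m(t)\bigr).
\end{equation}
We denote by $\bar U_n(t)$ the same expression with $\xi_n(t)b^n_m(t)$ replaced by its mean $p_nB^n_m$.

\subsection{Social Graph Model}

User $n$ has a set $\mathcal N^s_n\not\ni n$ of friends. Let $C^n_m(t)$ be the indicator that some friend of $n$ selects $m$ in slot $t$. The recommendation state is
\[
I^n_m(t)=S_m(t)\,C^n_m(t)\in\{1,-1,0\},
\]
and $I_n(t)=(I^n_m(t))_m$. Neither graph has to be symmetric.

\subsection{Distributed Reinforcement Learning}

User $n$ keeps a perception $V^n_j$ for each \emph{label} $j=(m,i)$, where $m$ is a channel and $i$ is a recommendation state. A user without friends has only the labels $(m,0)$. Given the history through slot $t$, the users draw $a_n(t+1)$ independently from $\sigma^n(V(t),I_n(t))$, where $\beta_n>0$ and
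\begin{equation}\label{eq:boltz}
\sigma^n_m(V,I_n)=\frac{\exp(\beta_nV^n_{m,I^n_m})}{\sum_{m'}\exp(\beta_nV^n_{m',I^n_{m'}})}.
\end{equation}
From arbitrary $S(0)$, $a(0)$, and $V(0)$, the perceptions evolve as
\begin{equation}\label{eq:update}
V^n_j(t)=V^n_j(t-1)+\alpha_t\one\{J_n(t)=j\}\bigl(U_n(t)-V^n_j(t-1)\bigr),
\qquad J_n(t)=\bigl(a_n(t),\,I^n_{a_n(t)}(t-\ell)\bigr).
\end{equation}
The deterministic step sizes $\alpha_t\in[0,1]$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The choice $\ell=0$ with a common $\beta$ is Algorithm 2 of \cite{CGYZ}. The choice $\ell=1$ credits the throughput to the recommendation on which the selection was based. All our results hold for both.

If $V$ is frozen, $X(t)=(S(t),a(t))$ is a finite Markov chain whose transition matrix $P_V$ is strictly positive and smooth in $V$. Under its stationary law, define
\[
\nu^n_j(V)=\Pr\{J_n=j\}>0,\qquad R^n_j(V)=\E[U_n\mid J_n=j]=\E[\bar U_n\mid J_n=j].
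\]
These functions are continuous, and $0\le\beta_nR^n_j\le\theta$. As in \cite{CGYZ}, an \emph{equilibrium} is a solution of $R(V)=V$. The first lemma shows that $R$ governs the learning process.

\begin{lem}\label{lem:mean}
Let $F^n_j(V)=\nu^n_j(V)\bigl(R^n_j(V)-V^n_j\bigr)$ and write
\begin{equation}\label{eq:sa}
V(t+1)=V(t)+\alpha_{t+1}F(V(t))+\varepsilon(t+1).
\end{equation}
For any $\theta$, almost surely $V(t)$ is bounded and $\sum_t\varepsilon(t)$ converges.
\end{lem}

Appendix \ref{app:mean} contains the proof. Multiplying the rates and perceptions of each user $n$ by $\beta_n$ yields an equivalent system with all $\beta_n=1$ and the same $\theta$. We use these \emph{normalized units} in Section \ref{sec:struct} and in the proofs of the theorems.

\section{Degree-Free Convergence: The Open-Loop Case}

The throughput map in \cite{CGYZ} is defined by an expectation over the users' strategies, and the law of the recommendation states is left unspecified. We first take that law to be independent of $V$. For each user $n$ and label $(m,i)$, fix any joint law $Q^n_{m,i}$ of the channel state $S_m$ and the recommendations $I_k$ on which the interfering users act. Put
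\[
\hat R^n_{m,i}(V)=p_nB^n_m\,\E_{Q^n_{m,i}}\Bigl[\one\{S_m=1\}\prod_{k\in\mathcal N^p_n}\bigl(1-p_k\sigma^k_m(V,I_k)\bigr)\Bigr].
\]
When there are no social links, $R$ itself has this form.

For $y_1,\dots,y_q\in[0,1]$, the $q+1$ numbers $\sum_ky_k,\,1-y_1,\dots,1-y_q$ add up to $q$. The inequality of arithmetic and geometric means therefore gives
\begin{equation}\label{eq:aloha}
\Bigl(\sum_{k=1}^qy_k\Bigr)\prod_{k=1}^q(1-y_k)\le\kappa_q\triangleq\Bigl(\frac q{q+1}\Bigr)^{q+1}<\frac1e .
\end{equation}

\begin{thm}\label{thm:open}
Let $\Delta\ge1$ and $\|V\|=\max_{n,j}\beta_n|V^n_j|$. Then
\[
\|\hat R(V)-\hat R(V')\|\le2\theta\kappa_\Delta\|V-V'\|,
\]
and for no $\Delta\ge1$ and $\theta>0$ does a smaller factor hold for all networks. If there are no social links and $2\theta\kappa_\Delta<1$, in particular if $\theta\le e/2$, then $V(t)$ converges almost surely to the unique equilibrium.
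\end{thm}

We prove this in Appendix \ref{app:open}. The corresponding factor in \cite[Lemma 1]{CGYZ} is $2\beta B_{\max}\Delta$, which is more than $e\Delta$ times as large for every $\Delta\ge1$.

\section{Degree-Free Convergence: The Closed-Loop Case}

We now turn to the actual process, in which the recommendations respond to the perceptions. Maximum-norm contraction is no longer available.

\begin{lem}\label{lem:fail}
Fix any common parameter $\beta>0$ and any $L>0$. There is a network with $\Delta=1$, two channels, and unit rates in which $\|R(V)-R(V')\|_\infty>L\|V-V'\|_\infty$ for some $V,V'$ with entries in $[0,1]$.
\end{lem}

The example in Appendix \ref{app:fail} is a social star. It shows that \cite[Lemma 1]{CGYZ} does not extend to the stationary map $R$, even under \eqref{eq:old}. The sensitive coordinate belongs to a label that almost never occurs, which suggests weighting errors by label frequencies.

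\subsection{Structural Property}\label{sec:struct}

Assume $\theta\le\tb\triangleq1/8$, and let $\mathcal B$ be the set of perception vectors with entries in $[0,\tb]$. Put
\[
r=e^{2\tb},\qquad \sm=\frac1{1+(M-1)e^{\tb}}\le\frac1M .
\]
On $\mathcal B$, every selection probability lies in $[\sm,r\sm]$. Define the $N\times N$ influence matrices
\[
A^s_{nk}=\one\{k\in\mathcal N^s_n\}\,\sm(1-\sm)^{|\mathcal N^s_n|},\qquad
A^p_{nk}=\one\{k\in\mathcal N^p_n\}\,p_k\sm\prod_{l\in\mathcal N^p_n}(1-p_l\sm).
\]
By \eqref{eq:aloha}, all their row sums are below $1/e$.

Consider two copies of the network, the second marked by primes. Their perceptions $V(t),V'(t)\in\mathcal B$ may be any functions of the joint history through slot $t$. The copies share the channel states, rates, and contention variables. Given the history, the pairs $(a_n(t+1),a'_n(t+1))$ are independent over $n$, and each is maximally coupled: both entries equal $m$ with probability $\min\{\sigma^n_m,\sigma'^n_m\}$.

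Let $x^n_m=V^n_{m,I^n_m}$ and $x'^n_m=V'^n_{m,I'^n_m}$. In each slot we measure the disagreement of the copies by
\begin{align*}
d_n&=\sm\sum_m\E\bigl|V^n_{m,I'^n_m}-V'^n_{m,I'^n_m}\bigr|, &
u_n&=\sm\sum_m\E|x^n_m-x'^n_m|,\\
c_n&=\sm\sum_m\Pr\{C^n_m\ne C'^n_m\}, &
g_n&=\sm\sum_m\Pr\{G^n_m\ne G'^n_m\},
\end{align*}
and by $h_n=\E H_n$, where
\[
H_n=2\tb\,\one\{J_n\ne J'_n\}+\tb\,\one\{J_n=J'_n,\ G^n_{a_n}\ne G'^n_{a_n}\}.
\]
All five quantities lie in $[0,1]$. Separating the cases $J_n\ne J'_n$ and $J_n=J'_n$ shows that, for any numbers $v_j\in[0,\tb]$,
\begin{equation}\label{eq:H}
\sum_j\bigl|\one\{J_n=j\}(\bar U_n-v_j)-\one\{J'_n=j\}(\bar U'_n-v_j)\bigr|\le H_n .
\end{equation}
If the rates are at most $\tb$, the same holds with $U$ in place of $\bar U$.

\begin{lem}\label{lem:couple}
The following inequalities hold componentwise:
\begin{align}
u(t)&\le d(t)+\tb\,c(t),\label{eq:c1}\\
c(t+1)&\le2rA^su(t),\qquad g(t+1)\le2rA^pu(t),\label{eq:c2}\\
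h(t+1)&\le\tb r\,\bigl[2u(t)+2c(t+1-\ell)+g(t+1)\bigr].\label{eq:c3}
\end{align}
\end{lem}

See Appendix \ref{app:couple} for the proof. The lemma follows an error from perceptions to selections, then to recommendations and collisions, and back to the updates. If the five vectors do not depend on $t$, it gives $u\le(\Id-2\tb rA^s)^{-1}d$ and hence
\begin{equation}\label{eq:K}
h\le Kd,\qquad K\triangleq2\tb r\,(\Id+2rA^s+rA^p)(\Id-2\tb rA^s)^{-1}.
\end{equation}
The inverse is a convergent series of nonnegative matrices, so $K\ge0$. Since $2\tb r<0.3211$ and $r/e<0.4724$, the largest row sum of $K$ satisfies
\begin{equation}\label{eq:gain}
\|K\|_\infty\le\frac{2\tb r(1+3r/e)}{1-2\tb r/e}<\frac{0.3211\times2.4172}{0.8819}<0.9 .
\end{equation}

\begin{lem}\label{lem:drift}
Let $V^*$ be an equilibrium, and put $\nu^{n*}_j=\nu^n_j(V^*)$ and $D_n(V)=\sum_j\nu^{n*}_j|V^n_j-V^{n*}_j|$. For all $V\in\mathcal B$ and all $n$,
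\[
\sum_j\bigl|F^n_j(V)+\nu^{n*}_j(V^n_j-V^{n*}_j)\bigr|\le\bigl(KD(V)\bigr)_n .
\]
\end{lem}

This is proved in Appendix \ref{app:drift}. The drift is thus a pull toward $V^*$ of total strength $D_n$, plus a disturbance controlled by $K$. Both carry the same frequency weights, so no rare label enters the condition on $\theta$.

\subsection{Convergence of the Learning Algorithm}

We can now prove the main result.

\begin{thm}\label{thm:main}
Suppose that $\beta_np_nB^n_m\le1/8$ for all $n$ and $m$. For every interference graph and every social graph, the equation $R(V)=V$ has exactly one solution $V^*$, and $V(t)\to V^*$ almost surely from every initial condition.
\end{thm}

\begin{proof}
The continuous map $R$ takes values in $\mathcal B$, so Brouwer's theorem gives an equilibrium $V^*$. Any equilibrium $V$ lies in $\mathcal B$ and has $F(V)=0$. Lemma \ref{lem:drift} then gives $D(V)\le KD(V)$, and \eqref{eq:gain} forces $V=V^*$.

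Fix a sample path on which Lemma \ref{lem:mean} holds. Since $V(t)$ is bounded, the frequencies $\nu^n_j(V(t))$ are bounded away from zero. Each coordinate of \eqref{eq:sa} is therefore an averaging recursion with targets $R^n_j(V(t))\in[0,\tb]$, weights of infinite sum, and a convergent noise series. By \eqref{eq:avg} in Appendix \ref{app:mean}, the distance from $V(t)$ to $\mathcal B$ tends to zero.

Put $\tilde V(t)=V(t)+\sum_{s>t}\varepsilon(s)$. Then $\tilde V(t)-V(t)\to0$ and
\[
\tilde V^n_j(t+1)-V^{n*}_j=(1-\alpha_{t+1}\nu^{n*}_j)\bigl(\tilde V^n_j(t)-V^{n*}_j\bigr)
+\alpha_{t+1}\Bigl[F^n_j(V(t))+\nu^{n*}_j\bigl(\tilde V^n_j(t)-V^{n*}_j\bigr)\Bigr].
\]
Apply Lemma \ref{lem:drift} to the projection of $V(t)$ onto $\mathcal B$. The functions $F$ and $D$ are uniformly continuous on bounded sets, so the errors $L_n(t)=\sum_j|\tilde V^n_j(t)-V^{n*}_j|$ satisfy
\[
L(t+1)\le L(t)-\alpha_{t+1}(\Id-K)D(\tilde V(t))+\alpha_{t+1}\,o(1).
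\]
Let $w=(1,\dots,1)(\Id-K)^{-1}$. By \eqref{eq:gain} this row vector exists, and its entries are at least one. For $\Lambda(t)=wL(t)$ we obtain
\[
\Lambda(t+1)\le\Lambda(t)-\alpha_{t+1}\sum_nD_n(\tilde V(t))+\alpha_{t+1}o(1)\le(1-\eta\alpha_{t+1})\Lambda(t)+\alpha_{t+1}o(1),
\]
where $\eta=\min_{n,j}\nu^{n*}_j/\max_nw_n\in(0,1]$. Since $\sum_t\alpha_t=\infty$, it follows that $\Lambda(t)\to0$, and so $V(t)\to V^*$.
\end{proof}

\subsection{Learning Time}

The constant $\eta$ can be exponentially small, because rare labels are learned slowly. Those labels also seldom affect a decision, and the next theorem shows that they do not delay the learning of strategies or throughputs. Let $U^*_n$ be the stationary mean throughput of user $n$ at $V^*$.

\begin{thm}\label{thm:rate}
Suppose that all $\beta_nb^n_m(t)$ and all $\beta_nV^n_j(0)$ lie in $[0,1/8]$, and let $\alpha_t=t^{-2/3}$. Put
\[
\epsilon_T=\Bigl(M+\sqrt{\frac{\ln(MT)}{1-\rho}}\Bigr)T^{-1/3}.
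\]
There is an absolute constant $C_0$ such that, for every network, every user $n$, and every integer $T\ge1$,
\begin{align*}
\frac1T\sum_{t=T+1}^{2T}\E\bigl\|\sigma^n(V(t),I_n(t))-\sigma^n(V^*,I_n(t))\bigr\|_1&\le C_0\epsilon_T,\\
\beta_n\Bigl|\frac1T\sum_{t=T+1}^{2T}\E U_n(t)-U^*_n\Bigr|&\le C_0\epsilon_T .
\end{align*}
\end{thm}

The proof, in Appendix \ref{app:rate}, compares each user with an auxiliary learner that is trained on data from the equilibrium network.

\section{Further Discussions}

The next result shows that some absolute bound on $\theta$ is necessary.

\begin{thm}\label{thm:conv}
Let either $\Delta=1$ and $\theta>2$, or $\Delta\ge2$ and $\theta>e$. There is a network with this value of $\theta$, two channels, no social links, and the complete bipartite interference graph of degree $\Delta$ that has at least two equilibria. For every initial condition and all admissible step sizes, $V(t)$ does not converge almost surely to a deterministic vector.
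\end{thm}

Appendix \ref{app:conv} gives the construction. The two-user example can be added to a larger network as a separate component. Hence, for every $\Delta\ge1$, the threshold on $\theta$ for the conclusion of Theorem \ref{thm:main} over all networks of maximum degree $\Delta$ lies in $[1/8,2]$. Without social links it lies in $[1/(2\kappa_\Delta),2]$, and it equals $2$ when $\Delta=1$. Theorem \ref{thm:conv} does not exclude convergence to a random equilibrium.

For a concrete comparison, the simulations in \cite{CGYZ} use $p_n\le0.3$. Theorem \ref{thm:main} then covers \eqref{eq:old} for all $\Delta\ge2$. With $60$ mutually interfering users, it raises the bound on $\beta$ by a factor of at least $49$.

Two limitations remain. First, if social links are present and $\Delta<4\max_np_n$, which requires $\Delta\le3$, part of the range \eqref{eq:old} can lie outside Theorem \ref{thm:main}. We do not settle the closed-loop behavior there. Second, at $\theta\le1/8$ the selection probabilities stay within a factor $e^{1/8}$ of uniform. The gap $(\ln M)/\beta$ of \cite[Theorem 3]{CGYZ} no longer has to grow with $\Delta$, but it is still too large to certify near-optimal throughput.

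\section{Conclusion}

We have shown that the learning algorithm of \cite{CGYZ} converges on arbitrary interference and social graphs when $\theta\le1/8$, with the recommendation feedback included, and that no such guarantee holds beyond $\theta=2$. With suitably bounded rates and initial perceptions and step sizes $t^{-2/3}$, the time-averaged per-user error is also independent of the network size. The exact closed-loop threshold and the behavior of the algorithm above it remain open.

\appendices

\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}

\emph{Averaging recursions.} Let $z(t)=(1-w_t)z(t-1)+w_ty_t+\zeta_t$ with $w_t\in[0,1]$. For $t>T$, put $\pi=\prod_{s=T+1}^t(1-w_s)$. Then
\begin{equation}\label{eq:avg}
\bigl|z(t)-\pi z(T)-(1-\pi)\bar y\bigr|\le\max_{T<s\le t}\Bigl|\sum_{i=s}^t\zeta_i\Bigr|
\end{equation}
for some $\bar y$ in the convex hull of $y_{T+1},\dots,y_t$. Indeed, unrolling the recursion gives $\zeta_s$ the coefficient $\prod_{i=s+1}^t(1-w_i)$. These coefficients lie in $[0,1]$ and are nondecreasing in $s$, so summation by parts yields \eqref{eq:avg}.

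\emph{Boundedness.} The series $\sum_t\alpha_t\one\{J_n(t)=j\}(U_n(t)-\bar U_n(t))$ is a martingale bounded in $L^2$, so it converges almost surely. Since $\bar U_n$ is bounded, \eqref{eq:avg} applied to \eqref{eq:update} shows that $V(t)$ is almost surely bounded. It suffices to prove the remaining claim on the event that $V(t)$ stays in a fixed cube $\mathcal Q$, since countably many such events exhaust the probability. Constants $C$ in this appendix may depend on $\mathcal Q$ and on the network.

\emph{The noise series.} Write $V(t+1)-V(t)=\alpha_{t+1}Y(t+1)$. For either $\ell$, the conditional mean of $Y(t+1)$ given the history is a function $f(V(t),X(t))$ that is smooth in $V$ and has stationary mean $F(V)$. The terms
\[
\alpha_{t+1}\bigl[Y(t+1)-f(V(t),X(t))\bigr]\one\{V(t)\in\mathcal Q\}
\]
are martingale differences with summable variances, so their series converges. Set $\phi_s(V,\cdot)=P_V^sf(V,\cdot)-F(V)$. It remains to show that $\sum_t\alpha_{t+1}\phi_0(V(t),X(t))$ converges.

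Let $\Pi_V$ be the matrix whose rows are the stationary law of $P_V$; it is smooth in $V$. The entries of $P_V$ are uniformly positive on $\mathcal Q$, so the powers of $W_V=P_V-\Pi_V$ decay geometrically, uniformly on $\mathcal Q$. For $s\ge1$ we have $\phi_s=W_V^sf$ and
\[
W_V^s-W_{V'}^s=\sum_{i=0}^{s-1}W_V^i(W_V-W_{V'})W_{V'}^{s-1-i}.
\]
Hence, for some $\omega<1$, both $\phi_s$ and its Lipschitz constant in $V$ are at most $C\omega^s$ on $\mathcal Q$.

Define $\Psi_t=\sum_{s\ge0}\alpha_{t+1+s}\phi_s$ and $\bar\alpha_t=\sum_{s\ge0}\omega^s\alpha_{t+1+s}$. Then $\Psi_t$ and its Lipschitz constant are at most $C\bar\alpha_t$, and $\sum_t\bar\alpha_t^2<\infty$ by Minkowski's inequality. Moreover, $\alpha_{t+1}\phi_0=\Psi_t-P_V\Psi_{t+1}$. With $V_t=V(t)$ and $X_t=X(t)$, this gives
\begin{align*}
\alpha_{t+1}\phi_0(V_t,X_t)={}&\bigl[\Psi_t(V_t,X_t)-\Psi_{t+1}(V_{t+1},X_{t+1})\bigr]\\
&+\bigl[\Psi_{t+1}(V_{t+1},X_{t+1})-\Psi_{t+1}(V_t,X_{t+1})\bigr]\\
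&+\bigl[\Psi_{t+1}(V_t,X_{t+1})-(P_{V_t}\Psi_{t+1}(V_t,\cdot))(X_t)\bigr].
\end{align*}
The first bracket telescopes, and $\bar\alpha_t\to0$. The second is at most $C\bar\alpha_{t+1}\alpha_{t+1}(1+\sum_nU_n(t+1))$ in norm, and these bounds have summable expectations. The third, multiplied by $\one\{V_t\in\mathcal Q\}$, is a martingale difference bounded by $C\bar\alpha_{t+1}$. All three series thus converge almost surely on the event considered. \hfill$\square$

\section{Proof of Theorem \ref{thm:open}}\label{app:open}

As a function of its exponents $x$, the Boltzmann distribution has the symmetric Jacobian $\sigma_m(\one\{m=m'\}-\sigma_{m'})$. Therefore
\begin{equation}\label{eq:jac}
\sum_{m'}\Bigl|\frac{\partial\sigma_m}{\partial x_{m'}}\Bigr|=\sum_{m'}\Bigl|\frac{\partial\sigma_{m'}}{\partial x_m}\Bigr|=2\sigma_m(1-\sigma_m).
\end{equation}
Fix the recommendations and put $y_k=p_k\sigma^k_m\le\sigma^k_m$. The gradient of $\prod_{k\in\mathcal N^p_n}(1-y_k)$ with respect to $V$ has $1$-norm
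\begin{equation}\label{eq:grad}
\sum_k2y_k(1-\sigma^k_m)\prod_{l\ne k}(1-y_l)\le2\Bigl(\sum_ky_k\Bigr)\prod_l(1-y_l)\le2\kappa_\Delta .
\end{equation}
The last step uses \eqref{eq:aloha}, padded with zeros if $n$ has fewer than $\Delta$ neighbors. Taking the expectation and multiplying by $p_nB^n_m\le\theta$ proves the Lipschitz bound.

For sharpness, take $\Delta+1$ mutually interfering users, $M=\Delta+1$, no social links, $p_n=1$, and $B^n_m=\theta$. At $V=0$ we have $y_k=\sigma^k_m=1/(\Delta+1)$, so equality holds throughout \eqref{eq:grad}. The gradient of $R^n_{m,0}$ then has $1$-norm $2\gamma_m\theta\kappa_\Delta$, and $\gamma_m$ can be arbitrarily close to one.

Finally, suppose that there are no social links and $2\theta\kappa_\Delta<1$. Then $R$ is a contraction with a unique fixed point $V^*$. By Lemma \ref{lem:mean}, $L=\limsup_t\|V(t)-V^*\|$ is finite and the frequencies $\nu^n_j(V(t))$ are bounded away from zero. Applying \eqref{eq:avg} to each coordinate of \eqref{eq:sa} gives $L\le\limsup_t\|R(V(t))-V^*\|\le2\theta\kappa_\Delta L$. Hence $L=0$. \hfill$\square$

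\section{Proof of Lemma \ref{lem:fail}}\label{app:fail}

Let the social graph be a star with center $0$ and $q\ge2$ leaves. The only interference edge joins two leaves. Take $p_n=1$ and $\lambda_m=\mu_m=1/4$. Let $V'=0$, and let $V$ vanish except that $V^k_{1,1}=\delta\in(0,1]$ for every leaf $k$.

Under both vectors, the center's selections are i.i.d., uniform, and independent of the channels. The center has no interferers, so
\[
R^0_{1,0}=\Pr\{S_1(t)=1\mid I^0_1(t-\ell)=0\}.
\]
At $V'$ this equals $1/2$. At $V$, consider the event $\mathcal E=\{a_0(t-\ell-1)=1,\ S_1(t-\ell-1)=1\}$, which has probability $1/4$. Given all channel states and all selections of the center, the probability that no leaf selects channel $1$ in slot $t-\ell$ is $(1+e^{\beta\delta})^{-q}$ on $\mathcal E$ and $2^{-q}$ off $\mathcal E$. The ratio of these two numbers tends to zero as $q\to\infty$.

Also, $\Pr\{S_1(t)=1\mid\mathcal E\}$ is $3/4$ for $\ell=0$ and $5/8$ for $\ell=1$. By Bayes' rule,
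\[
\lim_{q\to\infty}R^0_{1,0}(V)=\Pr\{S_1(t)=1\mid\mathcal E^c\}\le\frac{1/2-5/32}{3/4}=\frac{11}{24}.
\]
Thus $\|R(V)-R(V')\|_\infty\ge1/25$ for large $q$, while $\|V-V'\|_\infty=\delta$. Any $\delta<1/(25L)$ proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{lem:couple}}\label{app:couple}

The copies share $S(t)$, so $I^n_m\ne I'^n_m$ exactly when $C^n_m\ne C'^n_m$. Hence
\[
|x^n_m-x'^n_m|\le\tb\,\one\{C^n_m\ne C'^n_m\}+\bigl|V^n_{m,I'^n_m}-V'^n_{m,I'^n_m}\bigr|,
\]
which gives \eqref{eq:c1}.

Let $\sigma^k$ and $\sigma'^k$ be the strategies of user $k$ for slot $t+1$. On the segment between $x^k$ and $x'^k$ we have $\sigma_m(1-\sigma_m)\le r\sm(1-\sm)$. By \eqref{eq:jac},
\begin{equation}\label{eq:tv}
\E\|\sigma^k-\sigma'^k\|_1\le2r(1-\sm)\,u_k(t).
\end{equation}

Condition on the joint history through slot $t$, and consider slot $t+1$. If $G^n_m=1$ and $G'^n_m=0$, then some $k\in\mathcal N^p_n$ has $\xi_k=1$ and $a_k=m\ne a'_k$, and no other $l\in\mathcal N^p_n$ has $\xi_l=1$ and $a'_l=m$. The triples $(a_l,a'_l,\xi_l)$ are conditionally independent. This event therefore has conditional probability at most
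\[
\sum_{k\in\mathcal N^p_n}p_k\,(\sigma^k_m-\sigma'^k_m)^+\prod_{l\in\mathcal N^p_n\setminus\{k\}}(1-p_l\sm).
\]
Add the bound with the copies exchanged, sum over $m$, and take expectations. By \eqref{eq:tv} and $1-\sm\le1-p_k\sm$,
\[
g_n(t+1)\le2r\sum_{k\in\mathcal N^p_n}u_k(t)\,p_k\sm(1-\sm)\prod_{l\in\mathcal N^p_n\setminus\{k\}}(1-p_l\sm)\le2r\bigl(A^pu(t)\bigr)_n .
\]
The same argument over $\mathcal N^s_n$, with every $\xi_k$ and $p_k$ replaced by one, bounds $c_n(t+1)$. This proves \eqref{eq:c2}.

For \eqref{eq:c3}, with selections taken in slot $t+1$, we have
\begin{align*}
H_n(t+1)/\tb\le{}&2\cdot\one\{a_n\ne a'_n\}\\
&+\sum_m\one\{a_n=a'_n=m\}\Bigl[2\cdot\one\{C^n_m(t+1-\ell)\ne C'^n_m(t+1-\ell)\}+\one\{G^n_m(t+1)\ne G'^n_m(t+1)\}\Bigr].
\end{align*}
The first term has mean $\E\|\sigma^n-\sigma'^n\|_1\le2ru_n(t)$. Given the history, the event $\{a_n=a'_n=m\}$ has probability at most $r\sm$. It is conditionally independent of the bracket, which depends only on the history and on the draws of other users. The sum thus has mean at most $r[2c_n(t+1-\ell)+g_n(t+1)]$. \hfill$\square$

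\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

Freeze the first copy at $V$ and the second at $V^*$. The coupled process $(S,a,a')$ is a finite Markov chain, and we start it in a stationary law. Its two marginals are then the unique stationary laws of $P_V$ and $P_{V^*}$. The disagreement vectors are constant in time, so \eqref{eq:K} holds.

Given the history through slot $t-1$, the selection $a'_n(t)$ is independent of $I'_n(t-\ell)$ and takes each value with probability at least $\sm$. Hence $\nu^{n*}_{m,i}\ge\sm\Pr\{I'^n_m=i\}$, and so $d\le D(V)$. Since $R(V^*)=V^*$,
\[
\E\bigl[\one\{J_n=j\}(\bar U_n-V^n_j)\bigr]=F^n_j(V),\qquad
\E\bigl[\one\{J'_n=j\}(\bar U'_n-V^n_j)\bigr]=\nu^{n*}_j(V^{n*}_j-V^n_j).
\]
By \eqref{eq:H} with $v=V^n$, the sum in the lemma is at most $h_n\le(Kd)_n\le(KD(V))_n$. \hfill$\square$

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

All constants in $O(\cdot)$ are absolute. The hypotheses imply that $\theta\le\tb$ and that $V(t)\in\mathcal B$ for all $t$. Put $s=\lceil\ln(MT)/(1-\rho)\rceil$ and $\alpha=T^{-2/3}$, so that $\sqrt{s\alpha}\le\epsilon_T$. If $T<2s$, then $\epsilon_T\ge2^{-1/3}$ and the claims are trivial. Assume $T\ge2s$.

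For $T<t\le2T$ we have $\alpha/2\le\alpha_t\le\alpha$. Let $\langle q\rangle$ denote the average of a sequence $q(t)$ over this window, with weights proportional to $\alpha_t$. Since $\alpha_t$ decreases, delaying a $[0,1]$-valued sequence by one slot changes its average by at most $2/T$.

\emph{Step 1: Local mixing.} Consider the network frozen at $V^*$ and started in any state. We claim that for $t\ge2s$ and any fixed $v_j\in[0,\tb]$,
\begin{equation}\label{eq:mix}
\sum_j\Bigl|\E\bigl[\one\{J_n(t)=j\}(U_n(t)-v_j)\bigr]-\nu^{n*}_j(V^{n*}_j-v_j)\Bigr|\le\frac5T .
\end{equation}
Run a stationary copy alongside it, and couple the transitions of each channel maximally. The channel states agree from slot $s$ onward, except with probability at most $M\rho^s\le1/T$. Conditionally on agreement at slot $s$, Lemma \ref{lem:couple} applies from that slot with $d=0$. As $2r/e<1$, induction gives $\|c(s+k)\|_\infty\le8^{-k}$, $\|u(s+k)\|_\infty\le8^{-k-1}$, and $\|g(s+k+1)\|_\infty\le8^{-k-1}$ for $k\ge0$. By \eqref{eq:c3}, $h_n(t)\le19\tb r\,8^{-s}\le4/T$. Now \eqref{eq:mix} follows from \eqref{eq:H}, whose left side is at most one on the exceptional event.

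\emph{Step 2: An auxiliary learner.} Couple the learning network with a primed copy that is frozen at $V^*$ and has the same initial state. Fix a user and suppress its index. Define $Z(T)=V^*$ and
\[
Z_j(t)=Z_j(t-1)+\alpha_t\one\{J'(t)=j\}\bigl(U'(t)-Z_j(t-1)\bigr).
\]
Put $z=Z-V^*$ and $\hat z(t)=z_{J'(t)}(t-1)$. Expanding the square gives
\begin{equation}\label{eq:sq}
\|z(t)\|_2^2\le\|z(t-1)\|_2^2-2\alpha_t\hat z(t)^2+2\alpha_t\hat z(t)\bigl(U'(t)-V^*_{J'(t)}\bigr)+\alpha_t^2 .
\end{equation}
In the product $\hat z(t)(U'(t)-V^*_{J'(t)})$, replace $z(t-1)$ by $z(t_0)$, where $t_0=\max\{T,t-2s\}$. This changes the product by at most $2s\alpha$. If $t_0=T$, the new product is zero. Otherwise, condition on the history through $t_0$ and apply \eqref{eq:mix} with $v=V^*$ to bound its mean by $5/T$. The original product therefore has mean at most $7s\alpha$. Summing \eqref{eq:sq} over the window gives $\langle\E\hat z^2\rangle\le8s\alpha$, and hence $\langle\E|\hat z|\rangle=O(\epsilon_T)$.

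\emph{Step 3: Comparison with the actual learner.} Let $y=V-Z$. Inequality \eqref{eq:H} with $v=V(t-1)$ gives, on every sample path,
\[
\|y(t)\|_1\le\|y(t-1)\|_1-\alpha_t|y_{J'(t)}(t-1)|+\alpha_tH(t).
\]
Sum over the window, and use $\|y(T)\|_1\le3M\tb$ and $\sum_t\alpha_t\ge T^{1/3}/2$. Together with Step 2, this shows that $\chi(t)=\E|V_{J'(t)}(t-1)-V^*_{J'(t)}|$ satisfies $\langle\chi\rangle\le\langle h\rangle+O(\epsilon_T)$.

By the conditional independence used in Appendix \ref{app:drift},
\[
\chi(t)\ge\sm\sum_m\E\bigl|V_{m,I'_m(t-\ell)}(t-1)-V^*_{m,I'_m(t-\ell)}\bigr|\ge d(t-\ell)-\alpha .
\]
The last step holds because a perception moves by at most $\alpha$ per slot and $M\sm\le1$. Thus $\langle d_n\rangle\le\langle h_n\rangle+O(\epsilon_T)$ for every user $n$.

\emph{Step 4: Closing the loop.} Average \eqref{eq:c1}--\eqref{eq:c3} over the window, and remove the time shifts at a cost of $O(1/T)$ per component. As in \eqref{eq:K}, this gives $\langle h\rangle\le K\langle d\rangle+O(1/T)$. By Step 3 and \eqref{eq:gain}, all components of $\langle d\rangle$ and $\langle h\rangle$ are $O(\epsilon_T)$. By the averaged forms of \eqref{eq:c1} and \eqref{eq:c2}, so are those of $\langle u\rangle$ and $\langle c\rangle$.

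By \eqref{eq:jac}, the expected strategy error of user $n$ in slot $t$ is at most $2r(d_n(t)+\tb c_n(t))$. Taking $v=0$ in \eqref{eq:H} and \eqref{eq:mix} gives $|\E U_n(t)-U^*_n|\le h_n(t)+5/T$. The uniform average of a nonnegative sequence over the window is at most twice its weighted average, so both claims follow. \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Give every user the contention probability $p=\min\{1,2/\Delta\}$ and the constant rate $\theta/p$. Let $\lambda_m=1-\mu_m=\gamma$, so that the channel states are i.i.d. Define
\[
\varphi(z)=\gamma\theta\Bigl(1-\frac{p}{1+e^{-z}}\Bigr)^{\Delta}.
\]
The derivative of $\varphi(-z)-\varphi(z)$ at zero is $\gamma\theta\Delta(p/2)(1-p/2)^{\Delta-1}$. It equals $\gamma\theta/2$ for $\Delta=1$ and is at least $\gamma\theta/e$ for $\Delta\ge2$. Choose $\gamma<1$ so that it exceeds one. There are then $z,\delta>0$ with $\varphi(-z)-\varphi(z)\ge z+2\delta$.

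Call channel $1$ the home channel of the users on one side of the graph, and channel $2$ the home channel of the others. Let $\mathcal A$ be the closed convex set on which every home perception is at least $\varphi(-z)-\delta$ and every other perception is at most $\varphi(z)+\delta$. Let $\mathcal A_0\subset\mathcal A$ be defined in the same way with $\delta=0$. On $\mathcal A$, each user selects its home channel with probability at least $1/(1+e^{-z})$. Hence $R(\mathcal A)\subset\mathcal A_0$. Brouwer's theorem, applied to the vectors in $\mathcal A$ with entries in $[0,\theta]$, gives an equilibrium in $\mathcal A$. Exchanging the channels gives a disjoint set $\mathcal A'$ and a second equilibrium.

We next show that $V(T)\in\mathcal A_0$ with positive probability for every large $T$. Split the slots into two sets, on each of which $\sum\alpha_t=\infty$. In slots of the first set, let both channels be idle and let every user transmit on its home channel. In slots of the second set, let both channels be busy and let every user select its other channel. Along this sequence the home perceptions tend to $\theta/p>\varphi(-z)$, and the others tend to $0<\varphi(z)$. Every finite initial part of the sequence has positive probability.

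The channels are i.i.d. and there are no recommendations. Therefore
\[
\alpha_t\one\{a_n(t)=m\}\bigl(U_n(t)-R^n_{m,0}(V(t-1))\bigr)
\]
is a martingale difference bounded by $\alpha_t\theta/p$. By Doob's inequality, for large $T$ and given any history through $T$, all partial sums of these differences after $T$ stay within $\delta/2$ with probability at least $1/2$. On this event, if $V(T)\in\mathcal A_0$, then \eqref{eq:avg}, the inclusion $R(\mathcal A)\subset\mathcal A_0$, and induction give $V(t)\in\mathcal A$ for all $t\ge T$.

The process thus eventually stays in $\mathcal A$ with positive probability, and the same argument applies to $\mathcal A'$. These sets are closed and disjoint, so there is no deterministic almost sure limit. \hfill$\square$

\end{document}
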